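# Sharp error bounds for the graph-based test for multivariate paired data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched studies and paired designs need tests that respect the pairing and remain usable in high dimensions. The graph-based test of Zhang, Chen and Zhou is calibrated by a bivariate normal limit, which they proved under sufficient conditions that exclude large hubs. We replace this limit theorem by finite-sample upper and lower bounds that hold for every graph on which the test is defined. Over convex sets, the bounds agree up to absolute constants and a term measuring degree imbalance within pairs. For the paired mean statistic they agree with no extra term. A special case is the exact Berry–Esseen rate for monochromatic edges in a fair two-colouring of any graph. We also characterize when the chi-squared limit holds, and show that for bounded degrees it is more accurate than the normal limit.

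## 1. Introduction

Pair matching and repeated measurement both produce observations $(X_i,Y_i)$, $i=1,\dots,n$, and a basic question is whether the members of a pair are exchangeable. Zhang, Chen and Zhou (2020) adapted the edge-count tests of Friedman and Rafsky (1979) and Chen and Friedman (2017) to this question. They build a similarity graph on the $N=2n$ observations and compare the within-sample edge counts $(R_1,R_2)$ with their distribution under random swaps within pairs.

Their main result (Theorem 3 there) is that $(R_1,R_2)$ is asymptotically normal if, for some $\gamma>0$,
$$\operatorname{Var}(R_1+R_2)\asymp \operatorname{Var}(R_1-R_2)\asymp N^\gamma,\qquad \sum_e|A_e||B_e|=o(N^{1.5\gamma}).\tag{1}$$
Here $e$ ranges over edges joining different pairs, $A_e$ is the set of such edges touching either pair joined by $e$, and $B_e=\bigcup_{e'\in A_e}A_{e'}$. Conditions of this type often fail for dense graphs and for the hubs produced by high-dimensional data. Zhu and Chen (2024) documented this and obtained weaker sufficient conditions for unpaired tests.

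The paired counts are determined by one linear and one quadratic form in random signs. Normal approximation for such forms has been studied by de Jong (1987), Nourdin, Peccati and Reinert (2010), Döbler and Krokowski (2019) and Zheng (2019), among others. Their approximations require each sign to have small influence, so they do not cover a pair that carries a fixed fraction of the variance. For a chaos in Gaussian variables, Nourdin and Peccati (2015) showed that the third and fourth cumulants give the exact order of the error.

Large hubs have been treated for a single quadratic form with coefficients in $\{0,1\}$, which counts monochromatic edges. Normality is then characterized by the number of four-cycles (Bhattacharya, Diaconis and Mukherjee, 2017; Bhattacharya, Das, Mukherjee and Mukherjee, 2022). Bhattacharya, Fang and Yan (2022) bounded the error using a fractional power of the normalized four-cycle count. Athreya et al. (2026) treat both fair and biased colourings, and state in their Section 1.3 that the precise rate is open in every metric.

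Our contributions are the following.

1. **Two-sided bounds for every graph.** We bound the error of the bivariate normal approximation above and below by signed subgraph counts, entering to the first power. For the quadratic component this gives the exact order, with no influence term. It answers the question of Athreya et al. for fair colourings in Kolmogorov distance.
2. **A characterization of the limit.** We replace (1) by conditions that are necessary and sufficient, both for the normal limit and for the $\chi^2_2$ limit of the test statistic.
3. **A faster rate for the test.** The skewness terms cancel in the $\chi_2^2$ approximation. For bounded degrees and variances of order $N$, its error is $O(N^{-2/3}\log^{1/6}N)$, although the normal error has exact order $N^{-1/2}$.

Section 2 states the results and Section 3 evaluates them on examples. Section 4 discusses extensions and limitations, and Section 5 concludes. The longer proofs are in the appendices.

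## 2. The paired test on an arbitrary similarity graph

Label the members of pair $i\le n$ by $i$ and $i^*=i+n$. Let $G$ be any simple graph on these nodes. Delete its within-pair edges to obtain $G_1$, and write $|G_{1,i}|$ for the degree of $i$ in $G_1$.

Under the paired-comparison permutation null distribution, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs and $\epsilon_{i^*}=-\epsilon_i$. Then $R_1$ counts the edges with both signs positive and $R_2$ those with both negative. Let $D_m$ and $D_s$ be $R_1+R_2$ and $R_1-R_2$ standardized to mean zero and variance one. The test statistic is $D=D_m^2+D_s^2$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We use $O$ for upper bounds and $\asymp$ for two-sided bounds.

### 2.1. Analytic expressions for the third and fourth moments

Let $e_{ij}$ indicate that $(i,j)\in G_1$. For $i,j\le n$ put
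$$\omega_{ij}=e_{ij}+e_{i^*j^*}-e_{ij^*}-e_{i^*j},\qquad d_i=|G_{1,i}|-|G_{1,i^*}|,$$
and let $V_m=\sum_{i<j}\omega_{ij}^2$ and $V_s=\sum_i d_i^2$. We assume $V_m,V_s>0$, which is exactly the case in which $D$ is defined. Set
$$T_3=\sum_{i<j<k}\omega_{ij}\omega_{jk}\omega_{ki},\qquad T_4=\frac18\sum_{i,j,k,l\text{ distinct}}\omega_{ij}\omega_{jk}\omega_{kl}\omega_{li},$$
$$S_1=\sum_{i<j}d_i\omega_{ij}d_j,\qquad S_2=\sum_{i<k}\sum_j d_i\omega_{ij}\omega_{jk}d_k .$$

**Theorem 1.** *We have*
$$D_m=V_m^{-1/2}\sum_{i<j}\omega_{ij}\epsilon_i\epsilon_j,\qquad D_s=V_s^{-1/2}\sum_i d_i\epsilon_i .$$
*Mixed moments that are odd in $D_s$ vanish, and*
$$ED_m^3=\frac{6T_3}{V_m^{3/2}},\qquad ED_mD_s^2=\frac{2S_1}{V_m^{1/2}V_s},\qquad ED_m^2D_s^2=1+\frac{4S_2}{V_mV_s},$$
$$ED_m^4=3+\frac{24T_4-2\sum_{i<j}\omega_{ij}^4}{V_m^2},\qquad ED_s^4=3-\frac{2\sum_id_i^4}{V_s^2}.$$

*Proof.* An edge $(i,j)\in G_1$ contributes $(1+\epsilon_i\epsilon_j)/2$ to $R_1+R_2$ and $(\epsilon_i+\epsilon_j)/2$ to $R_1-R_2$. Summing gives the representations. Reversing all signs fixes $D_m$ and negates $D_s$.

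A product of signs has nonzero mean only if every index occurs an even number of times. The surviving terms of $D_m^3$ are therefore triangles, in $6$ orders. Those of $D_m^4$ are four-cycles, in $24$ orders, and edges repeated in pairs. The other formulas follow by expanding $D_s^2=1+2V_s^{-1}\sum_{i<k}d_id_k\epsilon_i\epsilon_k$. ∎

### 2.2. Asymptotics

Let $\Phi_2$ be the standard normal law on $\mathbb R^2$, with density $\varphi_2$, and define
$$\Delta=\sup_{\mathcal A\text{ convex}}\big|\Pr\{(D_m,D_s)\in \mathcal A\}-\Phi_2(\mathcal A)\big|.$$
By affine invariance, $\Delta$ is also the distance over convex sets between $(R_1,R_2)$ and the normal law with the same mean and covariance. Let $\Delta_m$ and $\Delta_D$ be the Kolmogorov distances from $D_m$ to $\mathcal N(0,1)$ and from $D$ to $\chi_2^2$. Put
$$\gamma_3=\frac{|T_3|}{V_m^{3/2}}+\frac{|S_1|}{V_m^{1/2}V_s},\qquad \lambda=\frac{\sum_i|d_i|^3}{V_s^{3/2}}+\frac{\sum_{i,j}d_i^2\omega_{ij}^2}{V_mV_s},$$
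$$\gamma_4=\frac{|T_4|}{V_m^2}+\frac{|S_2|}{V_mV_s}+\frac{\sum_id_i^4}{V_s^2}+\frac1{\sqrt{V_m}}+\frac1{\sqrt{V_s}} .$$

**Theorem 2.** *The following hold for every graph with $V_m,V_s>0$.*

*(a)* $\;c(\gamma_3+\gamma_4)\le\Delta\le C(\gamma_3+\gamma_4+\lambda)$.

*(b) Without requiring $V_s>0$,*
$$\Delta_m\asymp \frac1{\sqrt{V_m}}+\frac{|T_3|}{V_m^{3/2}}+\frac{|T_4|}{V_m^2}.$$

*(c) Uniformly over convex $\mathcal A$, the probability $\Pr\{(D_m,D_s)\in\mathcal A\}$ equals*
$$\int_{\mathcal A}\Big\{1+\frac{T_3}{V_m^{3/2}}(x^3-3x)+\frac{S_1}{V_m^{1/2}V_s}\,x(y^2-1)\Big\}\varphi_2(x,y)\,dx\,dy+O(\gamma_4+\lambda).$$
*In particular, $\Delta_D\le C(\gamma_4+\lambda)$.*

Appendix A contains the proof.

**Remark 1.** By Cauchy–Schwarz, $\lambda\le3(\sum_id_i^4)^{1/2}/V_s\le3\gamma_4^{1/2}$. If $\sum_id_i^4=O(V_s)$, then $\lambda=O(V_s^{-1/2})$, and (a) becomes $\Delta\asymp\gamma_3+\gamma_4$. This restricts only the differences of degrees within pairs, so the degrees themselves may be arbitrarily large.

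For a sequence of graphs, consider the following conditions.

**Condition 1.** $V_m\to\infty$ and $T_4=o(V_m^2)$.

**Condition 2.** $\max_id_i^2=o(V_s)$.

**Condition 3.** $S_2=o(V_mV_s)$.

**Theorem 3.** *The following are equivalent: (i) Conditions 1–3 hold; (ii) $(D_m,D_s)\to\Phi_2$ in distribution; (iii) $D\to\chi_2^2$ in distribution.*

The proof is in Appendix B. Being necessary, these conditions are implied by (1). They impose no relation between the orders of $V_m$ and $V_s$.

**Theorem 4.** *Suppose that all degrees of $G$ are at most $K$ and that $V_m,V_s\ge bN$ for some $b>0$. Then, with constants depending only on $K$ and $b$,*
$$\Delta\asymp N^{-1/2},\qquad \Delta_D=O\big(N^{-2/3}(\log N)^{1/6}\big).$$

The proof, in Appendix C, adapts the argument of Esseen (1945) for independent sums. Degrees are bounded, for example, for the minimum spanning tree and for the $k$-nearest-neighbour graph with $k$ fixed, on continuous Euclidean data of fixed dimension.

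## 3. Performance of the approximation on some graphs

### 3.1. Graphs with a dominant hub

Let $n=2k+1$. Join node $1$ to $2,\dots,k+1$ and node $1^*$ to $k+2,\dots,2k+1$. Then $d_1=0$, every other $d_i$ equals $1$, $V_m=V_s=2k$, $T_3=T_4=S_1=0$ and $S_2=-k$. Theorem 2 gives $\Delta\asymp N^{-1/2}$. Every edge touches the first pair, and the sum in (1) equals $(2k)^3$, whereas (1) requires $o(k^{3/2})$.

Now take $k$ even and instead join $1^*$ to both members of $k/2$ pairs not adjacent to node $1$. Then $D_m=\epsilon_1D_s$. Conditions 1 and 2 hold and both margins are asymptotically normal, but $D\to2\chi_1^2$. Condition 3 detects the failure, since $S_2/(V_mV_s)\to1/2$.

### 3.2. Dense graphs

Split the nodes $1,\dots,n$ into cliques of size $k\ge3$, and leave the starred nodes isolated. Then $V_m\asymp nk$ and $V_s\asymp nk^2$, so (1) fails whenever $k\to\infty$. Here $\gamma_3\asymp(k/n)^{1/2}$ and $\gamma_4+\lambda=O(k/n+n^{-1/2})$. Hence
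$$\Delta\asymp(k/n)^{1/2},\qquad \Delta_D=O(k/n+n^{-1/2}),$$
and the $\chi^2_2$ limit holds exactly when $k=o(n)$.

## 4. Discussion

### 4.1. Weighted graphs

The proof applies to arbitrary real coefficients. Let $W=(w_{ij})$ be symmetric with zero diagonal and $\sum_{i<j}w_{ij}^2=1$, and let $a$ be a unit vector. Define $Q=\epsilon^\top W\epsilon/2$, $L=\langle a,\epsilon\rangle$ and $U=(Q,L)$. Put
$$r_i^2=\sum_jw_{ij}^2,\qquad \mu=\max_{i,j}|w_{ij}|,\qquad \lambda=\sum_i\big(|a_i|^3+a_i^2r_i^2\big),$$
$$\kappa_3=|EQ^3|+|EQL^2|,\qquad \kappa_4=|EQ^4-3|+|EQ^2L^2-1|+|EL^4-3|.$$
The moment formulas of Theorem 1 remain valid. For a polynomial $p$, let $\Psi_p$ be the measure with Fourier transform $e^{-|\xi|^2/2}p(\xi)$. Write $\|\nu\|_{\rm cv}=\sup_{\mathcal A\text{ convex}}|\nu(\mathcal A)|$, and let $\mathcal L(U)$ be the law of $U$.

**Theorem 5.** *Let $\delta=\kappa_4+\mu+\lambda$ and $p_0(\xi)=1-\frac{\mathrm i}6E(\xi\cdot U)^3$. Then $\kappa_3^2\le C\delta$, and*
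$$\|\mathcal L(U)-\Psi_{p_0}\|_{\rm cv}\le C\delta,\qquad \kappa_3+\kappa_4\le C\big(\|\mathcal L(U)-\Phi_2\|_{\rm cv}+\mu\big).$$

### 4.2. Monochromatic edges

Place a graph with $m\geq1$ edges, $t_3$ triangles and $t_4$ four-cycles on the nodes $1,\dots,n$. Then $R_1+R_2$ is its number of monochromatic edges under a fair two-colouring. By Theorem 2(b), the Kolmogorov distance from the standardized count to $\mathcal N(0,1)$ has exact order
$$m^{-1/2}+t_3m^{-3/2}+t_4m^{-2},$$
uniformly over all graphs.

### 4.3. Limitations

The constants produced by the proof are too large for numerical use. Theorem 2(a) does not determine the order of $\Delta$ when $\lambda$ dominates $\gamma_3+\gamma_4$. We do not claim matching lower bounds for $\Delta_D$.

## 5. Conclusion

The accuracy of the normal approximation for the paired edge counts is governed by signed cycle and path counts, the lattice spacing, and degree imbalance within pairs. These quantities are computable from the observed graph. They also decide exactly when the $\chi_2^2$ limit holds, for sparse and dense graphs, with or without hubs.

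## Appendix A. Proofs of Theorems 2 and 5

We identify the characteristic function $\phi(\xi)=Ee^{\mathrm i\xi\cdot U}$, $\xi=(s,t)$, near the origin by removing one sign at a time. We then condition on the most influential signs to control larger frequencies.

Write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Trigonometric functions act entrywise on vectors. We use these standard facts.

- *Hypercontractivity* (O'Donnell, 2014). A Hilbert-valued polynomial $f$ of degree at most two in independent signs and Gaussians satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$.
- *Hanson–Wright* (Rudelson and Vershynin, 2013). If $A$ has zero diagonal, then $\Pr(|\epsilon^\top A\epsilon|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\,x/\|A\|)\}$.
- *Rosenthal* (Pinelis, 1994). For independent centred Hilbert-valued $Y_j$ and $q\ge2$, $\|\sum Y_j\|_{L^q}\le C_q\{(\sum E\|Y_j\|^2)^{1/2}+(\sum E\|Y_j\|^q)^{1/q}\}$.
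- *Hamming bound.* A subset of $\{\pm1\}^h$ whose elements pairwise differ in more than $2\ell$ places has probability at most $1/\sum_{k\le\ell}\binom hk$.

We also use that $|\sin x|$ is subadditive, $|\sin2x-2x|\le2x^2$, $|\cos x|\le e^{-(\sin^2x)/2}$, and $|\sin x|\ge2|x|/\pi$ for $|x|\le\pi/2$.

### A.1. Frequencies near the origin

Following the degree ordering of Fang (2015), relabel so that $r_1\ge r_2\ge\cdots$. Since $\sum r_j^2=2$, we have $r_j^2\le2/j$. Let $W_i$ be $W$ with its first $i$ rows and columns set to zero. Put $x_0=a$, and $x_{ij}=w_{ij}1\{j>i\}$ for $i\ge1$. Define
$$\Theta=\sum_{i\ge0}\Big\{\|W_ix_i\|^2+\sum_jx_{ij}^2(r_j^2+x_{ij}^2)\Big\}.$$

**Lemma 1.** *We have $\Theta\le C\delta$, and $\|W_h\|^4\le4/h+4\Theta$ for $h\ge1$.*

*Proof.* Since $\sum_{i<j}w_{ij}^2\le\min(j\mu^2,2/j)\le\sqrt2\mu$, we get $\sum_{i\ge1}\sum_jx_{ij}^2r_j^2\le3\mu$.

For $i\ge1$, the quantity $\|W_ix_i\|^2$ is twice the weighted sum of four-cycles with smallest vertex $i$, plus $\sum_{j,k>i}w_{ij}^2w_{jk}^2$. The formula for $EQ^4$ thus gives $\sum_{i\ge1}\|W_ix_i\|^2\le C(\kappa_4+\mu)$. Also
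$$\|Wa\|^2=(EQ^2L^2-1)/2+\sum_j a_j^2r_j^2.$$
The remaining terms of $\Theta$ total at most $\lambda+\mu^2$.

Block multiplication gives $\operatorname{tr}W_{i-1}^4=\operatorname{tr}W_i^4+2\|x_i\|^4+4\|W_ix_i\|^2$. Sum over $i>h$, using $\|x_i\|^2\le2/h$ and $\sum_{i\ge1}\|x_i\|^2=1$. ∎

**Lemma 2.** *For $|\xi|\le1$, $|\phi(\xi)-e^{-|\xi|^2/2}p_0(\xi)|\le C\Theta$. Moreover, $\kappa_3^2\le C\Theta$.*

*Proof.* Let $A$ be symmetric with zero diagonal and $j$th row norm at most $r_j$, and let $\|z\|\le1$. Put
$$F=e^{\mathrm i\epsilon^\top A\epsilon/2},\qquad q=z^\top Az,\qquad \theta=\|Az\|^2+\sum_j z_j^2(r_j^2+z_j^2).$$
We first show that
$$E\big[e^{\mathrm i\langle z,\epsilon\rangle}F\big]=e^{-\|z\|^2/2-\mathrm iq/2}\,EF+O(\theta).\tag{2}$$

Let $\tilde z=\tan z$, so that $|\tilde z_j|\le2|z_j|$ and $\|\tilde z-z\|^2\le C\theta$. It follows that $\|A\tilde z\|^2\le C\theta$ and $\tilde z^\top A\tilde z=q+O(\theta)$. For $0\le u\le1$, define
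$$\Pi_u=\prod_j(1+\mathrm iu\tilde z_j\epsilon_j),\qquad \chi(u)=E[\Pi_uF].$$
Then $|\Pi_u|\le C$, and the left side of (2) is $\chi(1)\prod_j\cos z_j$. We have $\chi(0)=EF$, and $\chi'(0)=0$ because $F$ is even. With $\partial_j$ denoting differentiation of the multilinear expansion,
$$\chi''(u)=-E\Big[\Pi_u\sum_{j\ne k}\tilde z_j\tilde z_k\,\partial_j\partial_kF\Big].$$

Put $b=A\epsilon$, $g_j=e^{-2\mathrm i\epsilon_jb_j}$ and $f_j=\epsilon_j(1-g_j)/2$. Evaluating $F$ with signs $j$ and $k$ flipped gives
$$\frac{\partial_j\partial_kF}F=\frac{\epsilon_j\epsilon_k}4\big(1-g_j-g_k+g_jg_ke^{4\mathrm iA_{jk}\epsilon_j\epsilon_k}\big)=f_jf_k+\mathrm iA_{jk}g_jg_k+O(A_{jk}^2).$$
We sum the three terms against $\tilde z_j\tilde z_k$.

For the first, $|f_j|\le|b_j|$, $|f_j-\mathrm ib_j|\le b_j^2$ and $Eb_j^4\le3r_j^4$. The Minkowski and Cauchy–Schwarz inequalities, with $\sum r_j^2=2$, give
$$E\Big|\sum_{j\ne k}\tilde z_j\tilde z_kf_jf_k\Big|\le2\|A\tilde z\|^2+6\Big(\sum_j|\tilde z_j|r_j^2\Big)^2+\sum_j\tilde z_j^2r_j^2\le C\theta .$$
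For the second, let $y_j=\tilde z_j(g_j-1)$, so $E\|y\|^2\le C\theta$. The sum is $\mathrm i(\tilde z+y)^\top A(\tilde z+y)$, which differs from $\mathrm iq$ by $O(\theta)$ in $L^1$. For the third, $\sum|\tilde z_j\tilde z_k|A_{jk}^2\le\sum\tilde z_j^2r_j^2$.

Hence $\chi''=-\mathrm iq\chi+O(\theta)$. Since $q^2\le\theta$, integrating twice gives $\chi(1)=e^{-\mathrm iq/2}EF+O(\theta)$. Together with $\prod\cos z_j=e^{-\|z\|^2/2}+O(\theta)$, this proves (2).

Now let $F_i=e^{\mathrm is\epsilon^\top W_i\epsilon/2}$, $z_0=ta$, and $z_i=sx_i$ for $i\ge1$. Then $\phi=E[e^{\mathrm i\langle z_0,\epsilon\rangle}F_0]$ and $F_n=1$. Averaging over $\epsilon_i$ and using evenness,
$$EF_{i-1}=E[F_i\cos\langle z_i,\epsilon\rangle]=E[e^{\mathrm i\langle z_i,\epsilon\rangle}F_i].$$
The multipliers in (2) have modulus at most one. With $q_i=sz_i^\top W_iz_i$, iteration therefore gives
$$\phi(\xi)=\exp\Big(-\frac{|\xi|^2}2-\frac{\mathrm i}2\sum_iq_i\Big)+O(\Theta).$$
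Finally, $\sum q_i=E(\xi\cdot U)^3/3$ by Theorem 1, and $(\sum|q_i|)^2\le\Theta$ by Cauchy–Schwarz. ∎

### A.2. Moderate frequencies

Until stated otherwise, assume $\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$. Set
$$h_0=\lfloor\delta^{-1/8}\rfloor,\qquad\eta=\delta^{1/32},\qquad\Omega=\eta^{-1/100}.$$
Note that $n\ge1/\mu>h_0$. Let $\sigma=(\epsilon_1,\dots,\epsilon_{h_0})$ and $B=W_{h_0}$. Let $v_i$ and $a'$ be row $i$ of $W$ and the vector $a$, each with its first $h_0$ entries set to zero. Given $\sigma$,
$$\xi\cdot U=\text{constant}+\langle y,\epsilon\rangle+\tfrac s2\epsilon^\top B\epsilon,\qquad y=y(\sigma,\xi)=sb^\sigma+ta',\qquad b^\sigma=\sum_{i\le h_0}\sigma_iv_i .$$
For $i<k\le h_0$, we have $\langle v_i,v_k\rangle=(W_ix_i)_k+O(h_0\mu^2)$. Similarly, $\langle v_i,a'\rangle=(Wa)_i+O(h_0\mu)$. Lemma 1 gives, for distinct $i,k\le h_0$,
$$|\langle v_i,v_k\rangle|+|\langle v_i,a'\rangle|+\big|\|v_i\|^2-r_i^2\big|\le C\delta^{1/2}.\tag{3}$$
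We also have $h_0^2\delta^{1/2}\le\delta^{1/4}$ and $\max|a_i|\le\delta^{1/3}$. Thus, for every $\sigma$ and every unit $\xi$, the conditional mean of $\xi\cdot U$ is $O(\eta)$, its conditional variance is $1+O(\eta)$, and
$$\|y\|\le2,\qquad\|B\|_F\le2,\qquad\|y\|_\infty+\|B\|\le C\eta.\tag{4}$$

Let $\phi_\sigma$ be the conditional characteristic function. Fix the integer $k_*$ with $\Omega^{-k_*}=\delta^4$; it does not depend on $\delta$. Let $p_\sigma$ be the Taylor polynomial of degree $k_*$ of $e^{|\xi|^2/2}\phi_\sigma(\xi)$ at zero.

**Lemma 3.** *For every $\sigma$, the coefficients of $p_\sigma$ are bounded by $C$, and*
$$|\phi_\sigma(\xi)-e^{-|\xi|^2/2}p_\sigma(\xi)|\le C\delta^4\qquad(|\xi|\le\Omega).$$

*Proof.* Fix $\sigma$ and a unit $\xi$. Let $\beta_k$ be the conditional cumulants of $Y=\xi\cdot U$, and put $A=sB/2$. We claim that
$$|\beta_k|\le(Ck^4\eta^{1/5})^k\qquad(k\ge3).\tag{5}$$

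Expand each of the $k$ arguments into its linear and quadratic parts. By the formula of Leonov and Shiryaev (1959), a joint cumulant of products is a sum over partitions of the individual variables that connect all the products, each term being the product of the cumulants of the blocks.

A block of $j$ signs contributes only when its indices coincide and $j$ is even. Its cumulant is then at most $j!$ in modulus, by Cauchy's estimate for $\log\cosh$ on the unit disc. So $\beta_k$ is a linear combination, of total weight at most $2^k(2k)^{2k}(2k)!$, of unrestricted sums of products of $k$ factors $y_i$ or $A_{ij}$. In each product the factors are connected through shared indices. As $A$ has zero diagonal, we may assume that every index occurs in at least two different factors.

Choose a maximal family of disjoint pairs of factors, the two factors in a pair sharing an index. Unpaired factors share no index with each other, and each shares one with a pair. A pair involves at most three indices, so there are at least $k/5$ pairs.

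Merge each pair into one factor, summing out the indices that occur nowhere else. Since $k\ge3$, connectivity leaves at least one index. The possible merged arrays are
$$y_j^2,\quad y_jA_{jl},\quad(Ay)_l,\quad A_{ij}A_{jl},\quad(A^2)_{il},\quad A_{ij}^2,\quad\textstyle\sum_jA_{ij}^2 .$$
Each has $\ell^2$ norm at most $C\eta$, by (4). Every remaining index still occurs in at least two factors. Applying Cauchy–Schwarz to one index at a time bounds the sum by the product of the $\ell^2$ norms of its factors, hence by $C^k\eta^{k/5}$. This proves (5).

Let $R=\Omega^2=\eta^{-1/50}$, $k_0=\lceil R^2\rceil$ and
$$g(z)=\exp\Big(\frac{z^2}2+\sum_{k=1}^{k_0}\frac{\beta_k(\mathrm iz)^k}{k!}\Big).$$
We have $k_0^4\eta^{1/5}R=O(\eta^{1/50})$. So (5) and the bounds on the mean and variance give $|g|\le C$ on the complex disc $|z|\le R$. On this disc $\psi(z)=E(e^{\mathrm izY}\mid\sigma)$ satisfies $|\psi|\le Ce^{CR^2}$, by (4) and the Hoeffding and Hanson–Wright inequalities.

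The function $\psi-e^{-z^2/2}g$ vanishes to order at least $k_0$ at zero. By the Schwarz lemma, its modulus on $|z|\le\Omega$ is at most $Ce^{CR^2}\Omega^{-R^2}\le\delta^4$.

The Taylor polynomial of $g$ of degree $k_*$ is $p_\sigma(z\xi)$. Cauchy's estimates bound its coefficients, and bound the remainder on $|z|\le\Omega$ by $C\Omega^{-k_*}$. All the bounds are uniform in the direction $\xi$. ∎

### A.3. High frequencies

The next lemma uses symmetrization in the manner of Götze (1979) and ideas from Halász (1977). The distinction between quadratic and linear cancellation also appears in Kwan, Sah, Sauermann and Sawhney (2023).

**Lemma 4.** *For each integer $\ell\ge1$ there are $c_\ell,C_\ell>0$ with the following property. Let $A$ be symmetric with zero diagonal, let $M\ge1$, and put $F=\exp\{\mathrm i\langle y,\epsilon\rangle+\mathrm i\epsilon^\top A\epsilon/2\}$. Then $|EF|\le C_\ell M^{-\ell}$ if either*

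*(L) $\|\sin2y\|\ge M\max(1,\|A\|_F)$, or*

*(Q) $\max|A_{ij}|\le c_\ell$ and $\|A\|_F\ge M\max(1,\|A\|)$.*

*Proof.* We may assume that $M$ is large in terms of $\ell$. Let $\mathcal K$ contain each $j$ independently with probability $q_j\le1/2$, and let $\epsilon^{\mathcal K}$ be $\epsilon$ with the signs in $\mathcal K$ reversed. In terms of the multilinear coefficients of $F$,
$$E\big[F(\epsilon)\overline{F(\epsilon^{\mathcal K})}\big]=\sum_S|\hat F(S)|^2\prod_{j\in S}(1-2q_j)\ge|EF|^2 .$$
Computing the left side gives
$$|EF|^2\le E\exp\Big\{2\mathrm i\sum_{j\in\mathcal K}\epsilon_j(y_j+z_j)\Big\},\qquad z_j=\sum_{i\notin\mathcal K}A_{ij}\epsilon_i .\tag{6}$$

*Under (L).* Take all $q_j=1/2$ and put $\Lambda=\|\sin2y\|$. Averaging over the signs in $\mathcal K$ bounds (6) by
$$E\exp\Big\{-\frac12\sum_{j\in\mathcal K}\sin^2(2y_j+2z_j)\Big\}.$$
Hoeffding's inequality gives $\sum_{\mathcal K}\sin^22y_j\ge\Lambda^2/4$, except with probability at most $e^{-\Lambda^2/8}$. Hypercontractivity gives $\|z\|\le\Lambda/8$, except with probability at most $C_\ell M^{-2\ell}$. When both hold, the sum in the exponent is at least $\Lambda^2/16$. This proves the claim.

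*Under (Q).* A random bipartition shows that there is a set $J$ for which the submatrix $A'=(A_{ij})_{i\notin J,\,j\in J}$ satisfies $\Lambda:=\|A'\|_F\ge\|A\|_F/2$. Thus $\Lambda\ge M/2$ and $\|A'\|\le2\Lambda/M$. Denote its columns by $\alpha_j$. Take $q_j=0$ outside $J$, and put $u=\sum_{j\in\mathcal K}\epsilon_j\alpha_j$. Averaging (6) over the signs outside $J$ gives
$$|EF|^2\le E\exp(-\|\sin2u\|^2/2).\tag{7}$$
Call a column light if $\|\alpha_j\|^2\le M^{1/2}$, and heavy otherwise.

Suppose first that the squared norms of the light columns sum to at least $\Lambda^2/2$. Take $q_j=M/\Lambda^2$ for these columns and zero for the others. Then $\operatorname{Var}u_i\le4/M$ and $M/2\le E\|u\|^2\le M$. Bennett's inequality gives
$$\Pr(\|u\|_\infty>\pi/4)\le2\sum_i\Big(\frac{4e\operatorname{Var}u_i}{\pi c_\ell}\Big)^{\pi/(4c_\ell)}\le C_\ell M^{-2\ell}$$
if $c_\ell$ is small enough.

Let $\Gamma=\sum_{j\in\mathcal K}\alpha_j\alpha_j^\top$. Then $\|E\Gamma\|_F\le2$ and $\sum q_j\|\alpha_j\|^{2k}\le M^{(k+1)/2}$. By Rosenthal's inequality, both $\|\Gamma\|_F$ and $\operatorname{tr}\Gamma-E\|u\|^2$ have $L^k$ norm at most $C_kM^{3/4}$ for $k\ge2$.

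Given $\mathcal K$, the variable $\|u\|^2-\operatorname{tr}\Gamma$ is a centred quadratic form with variance at most $2\|\Gamma\|_F^2$. It therefore obeys the same bound. Taking $k=8\ell$ gives $\Pr(\|u\|^2<M/4)\le C_\ell M^{-2\ell}$. Outside the two exceptional events, $\|\sin2u\|^2\ge M/4$, and (7) proves the claim.

Otherwise the squared norms of the heavy columns sum to at least $\Lambda^2/2$. For a fixed heavy $\alpha_j$, the columns with $|\langle\alpha_j,\alpha_k\rangle|>\|\alpha_j\|\|\alpha_k\|/(4\ell)$ have total squared norm at most $16\ell^2\|A'\|^2$. Greedy selection thus gives $h\ge M^2/(128\ell^2)$ heavy columns with pairwise correlations at most $1/(4\ell)$ in modulus.

A signed sum $\alpha$ of between $1$ and $2\ell$ of these columns has $\|\alpha\|^2\ge M^{1/2}/2$. If $8\ell c_\ell\le\pi/2$, it also has $\|\sin4\alpha\|>M^{1/4}$.

Take $q_j=1/2$ on the selected columns and zero elsewhere. Given $\mathcal K$, subadditivity shows that two distinct sign vectors on $\mathcal K$ with $\|\sin2u\|\le M^{1/4}/2$ differ in more than $2\ell$ places. Also $|\mathcal K|\ge h/4$, except with probability at most $e^{-h/8}$. The Hamming bound gives $\Pr(\|\sin2u\|\le M^{1/4}/2)\le C_\ell M^{-2\ell}$, and (7) completes the proof. ∎

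When a few hubs dominate, $\phi_\sigma$ can be large at some high frequencies. We will stop the Fourier inversion before the first such frequency, as in the least-common-denominator method of Rudelson and Vershynin (2008). The next lemma shows that an early stop is rare enough to cost only a constant factor.

**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ such that one of the following holds.*

*(i) $|\phi(\xi)|\le C\delta^4$ for $\Omega\le|\xi|\le c_0/\delta$.*

*(ii) There are $\Omega_\sigma\in[1,1/\delta]$ with $E\,\Omega_\sigma^{-1}\le C\delta$ such that $|\phi_\sigma(\xi)|\le C\delta^4$ for $\Omega\le|\xi|\le\Omega_\sigma$.*

*Proof.* Put $M=\Omega^{1/4}$ and $h_1=\lfloor M^{1/4}\rfloor$. Fix an absolute $\ell$ with $h_1^{-\ell/4}\le C\delta^4$, and let $c_0=\min(c_\ell,\pi/128)$. We consider only $\Omega\le|\xi|\le c_0/\delta$. The entries of $sW$ are then at most $c_\ell$ in modulus. Moreover,
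$$|\langle a',\sin2ta'\rangle|\ge2|t|\|a'\|^2-2t^2\lambda\ge|t|,$$
and likewise for $a$. Hence
$$\|\sin2ta\|\ge|t|,\qquad\|\sin2ta'\|\ge|t|.\tag{8}$$

*Case 1: $r_i<1/(2i)$ for all $i\le h_1$.* Then $\|W_{h_1}\|_F^2\ge2-\pi^2/12>1$, and Lemma 1 gives $\|W_{h_1}\|\le Ch_1^{-1/4}$. If $|s|\ge M$, condition on the first $h_1$ signs and apply (Q) to $sW_{h_1}$, with parameter $ch_1^{1/4}$. If $|s|<M$, then $|t|\ge M^4/2$, and (8) lets us apply (L) to $y=ta$ and $A=sW$, with parameter $M$. This proves (i).

*Case 2: $r_h\ge1/(2h)$ for some $h\le h_1$.* By (3), $\|v_i\|^2\ge1/(5h^2)$ for all $i\le h$. Call $\xi$ *resonant* for $\sigma$ if
$$\|\sin2y(\sigma,\xi)\|\le|\xi|/M.$$

Suppose that $\xi$ is not resonant. If $\|sB\|_F\le|\xi|/M^2$, then (L) applies with parameter $M$. Otherwise $\|sB\|_F\ge M^2$ and $\|sB\|\le C\eta M^2\|sB\|_F\le\|sB\|_F/M$, so (Q) applies. In either case $|\phi_\sigma(\xi)|\le C\delta^4$.

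Suppose that $\xi$ is resonant. By (4) and (8), $\|\sin2y\|\ge|t|-4|s|$, which forces $|s|\ge|\xi|/8$. Testing against $v_1$ and using (3),
$$\frac{\sqrt2|\xi|}M\ge|\langle v_1,\sin2y\rangle|\ge2|\langle v_1,y\rangle|-2\mu\|y\|^2\ge\frac{|\xi|}{20h^2}-C\delta^{3/8}|\xi|-8\delta|\xi|^2 .$$
Since $h^2\le M^{1/2}$, it follows that
$$|\xi|\ge\frac1{320h^2\delta}.\tag{9}$$

Cover the disc $|\xi|\le c_0/\delta$ by $Ch^6$ squares of diameter $c_1/(h^3\delta)$, where $c_1$ is a small absolute constant. Let $\sigma,\sigma'$ differ in between $1$ and $16$ places, all among the first $h$. Suppose they have resonant frequencies $\xi,\xi'$ in the same square. By subadditivity, (4) and (9),
$$\big\|\sin2\{y(\sigma,\xi)-y(\sigma',\xi)\}\big\|\le\frac{|\xi|+|\xi'|}M+4|\xi-\xi'|\le\Big(\frac3M+\frac{1280c_1}h\Big)|\xi|.$$
The left side is $\|\sin4sv\|$, where $v$ is a signed sum of between $1$ and $16$ of the vectors $v_1,\dots,v_h$. By (3), $\|v\|\ge1/(3h)$, while $\|4sv\|_\infty\le64c_0\le\pi/2$. So the left side is at least $|\xi|/(3\pi h)$. This is a contradiction when $c_1$ and $\delta_0$ are small.

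Fix a square and the coordinates of $\sigma$ after the $h$th. The Hamming bound now shows that a resonance occurs in that square with probability at most $Ch^{-8}$. Thus $\sigma$ has any resonance at all with probability at most $Ch^{-2}$.

For such $\sigma$, let $\Omega_\sigma=c_0/(320h^2\delta)$, which lies below every resonance by (9). For all other $\sigma$, let $\Omega_\sigma=c_0/\delta$. Then $E\,\Omega_\sigma^{-1}\le C\delta$, proving (ii). ∎

### A.4. Completion of the proofs

We need a version of the classical smoothing inequality (Bhattacharya and Ranga Rao, 1976).

**Lemma 6.** *Let $\nu$ be a probability law on $\mathbb R^2$ with second moment at most $C$. Let $p$ have degree at most $k_*$ and coefficients bounded by $C$, with $\Psi_p$ real. Suppose that the Fourier transform of $\nu_0=\nu-\Psi_p$ is $O(\delta^4)$ on $|\xi|\le\Omega'$, where $1\le\Omega'\le1/\delta$. Then $\|\nu_0\|_{\rm cv}\le C/\Omega'$.*

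*Proof.* Fix a random vector $Y$ with finite second moment and characteristic function supported in the unit disc. Choose $\rho=C/\Omega'$ so that $\Pr(|Y|/\Omega'\le\rho)\ge3/4$. Let $\nu_1=\nu_0*\mathcal L(Y/\Omega')$.

The density of $|\Psi_p|$ is at most $Ce^{-|x|^2/4}$. It therefore gives mass $O(\rho)$ to the $2\rho$-neighbourhood of the boundary of any convex set (Bhattacharya and Ranga Rao, 1976, Section 3).

Let $\mathcal A^\rho$ be the outer parallel set of a convex set $\mathcal A$. For $|x|\le\rho$, we have $\mathcal A\subset\mathcal A^\rho-x\subset\mathcal A^{2\rho}$. If $\nu_0(\mathcal A)\ge0$, this gives
$$\nu_1(\mathcal A^\rho)\ge\tfrac34\nu_0(\mathcal A)-\tfrac14\|\nu_0\|_{\rm cv}-C\rho.$$
Inner parallel sets handle $\nu_0(\mathcal A)<0$ in the same way. Hence $\|\nu_0\|_{\rm cv}\le2\|\nu_1\|_{\rm cv}+C\rho$.

By Fourier inversion, $\nu_1$ has density $O(\delta^2)$. Its variation on $|x|\le\delta^{-1/2}$ is thus $O(\delta)$. Its variation elsewhere is $O(\delta)$ by Chebyshev's inequality. ∎

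*Proof of Theorem 5.* Lemmas 1 and 2 give $\kappa_3^2\le C\delta$ for every $\delta$.

Suppose that $\delta\le\delta_0$, and let $p=Ep_\sigma$. For $|\xi|\ge\Omega$ we have $e^{-|\xi|^2/2}|p_\sigma(\xi)|\le C\delta^4$. Lemmas 3 and 5 therefore verify the hypothesis of Lemma 6: for $\mathcal L(U)$ in case (i), and for each conditional law in case (ii). Averaging over $\sigma$ in case (ii), we obtain in both cases
$$\|\mathcal L(U)-\Psi_p\|_{\rm cv}\le C\delta.$$

Lemmas 2 and 3 give $|p-p_0|\le C(\Theta+\delta^4)$ on the unit disc. All norms on polynomials of degree at most $k_*$ are equivalent, so
$$\|\Psi_p-\Psi_{p_0}\|_{\rm TV}\le C(\Theta+\delta^4)\le C\delta.\tag{10}$$
This proves the upper bound.

For the lower bound, note that $p$ is the Taylor polynomial of $e^{|\xi|^2/2}\phi(\xi)$. Its coefficients of orders three and four are fixed nonzero multiples of the corresponding joint cumulants of $U$. By linear independence, each of these coefficients can be written as $\int\psi(\xi)e^{-|\xi|^2/2}\{p(\xi)-1\}\,d\xi$, for a fixed smooth $\psi$ supported in the unit disc.

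By Lemma 3, this integral equals $Ef(U)-\int f\,d\Phi_2+O(\delta^4)$, where $f(x)=\int e^{\mathrm i\xi\cdot x}\psi(\xi)\,d\xi$ is a Schwartz function. Writing $f$ as an integral of quadrant indicators against $\partial_1\partial_2f$ gives
$$\kappa_3+\kappa_4\le C\|\mathcal L(U)-\Phi_2\|_{\rm cv}+C\delta^4 .$$
Since $\lambda\le3\kappa_4^{1/2}$, we have $\delta^4\le C\delta_0^2(\mu+\kappa_4)$. The term in $\kappa_4$ is absorbed when $\delta_0$ is small.

Now suppose that $\delta>\delta_0$. Hypercontractivity gives $\kappa_3+\kappa_4\le C$, so the upper bound is immediate. Also, $\|\mathcal L(U)-\Phi_2\|_{\rm cv}+\mu$ is bounded below by an absolute constant. Otherwise it would tend to zero along a sequence, and uniform integrability would give $\kappa_4\to0$ and then $\delta\to0$. This proves the lower bound. ∎

*Proof of Theorem 2.* Apply Theorem 5 with $w_{ij}=\omega_{ij}/\sqrt{V_m}$ and $a_i=d_i/\sqrt{V_s}$. Then $\mu\le2/\sqrt{V_m}$. Theorem 1 gives
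$$\kappa_3\asymp\gamma_3,\qquad \kappa_4+V_m^{-1/2}+V_s^{-1/2}\asymp\gamma_4.$$
The density of $\Psi_{p_0}$ is the integrand in (c), and its correction terms integrate to zero over centred discs. This proves (c) and the upper bound in (a).

As $\sqrt{V_m}D_m$ is an integer, the event $0<D_m<V_m^{-1/2}$ is empty. Hence $\Delta\ge\Delta_m\ge cV_m^{-1/2}$. Likewise $\Delta\ge cV_s^{-1/2}$. Together with Theorem 5, this gives the lower bound in (a).

For (b), adjoin $k$ new signs and let $L$ be their normalized sum. Then $Q=D_m$ and $L$ are independent. Since sections of convex sets are intervals,
$$\Delta_m\le\|\mathcal L(U)-\Phi_2\|_{\rm cv}\le2\Delta_m+o(1)\qquad(k\to\infty).$$
All terms of Theorem 5 that involve $a$ tend to zero, and (b) follows. ∎

## Appendix B. Proof of Theorem 3

Since the $d_i$ are integers, Conditions 1–3 are equivalent to $\gamma_4\to0$. This implies $\lambda\to0$ by Remark 1 and $\gamma_3\to0$ by Theorem 5, so (ii) follows from Theorem 2. Conversely, (ii) forces $V_m\to\infty$ by the lattice argument above, and gives convergence of moments by hypercontractivity. Theorem 1 then yields (i). Clearly (ii) implies (iii).

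Assume (iii), and pass to a subsequence along which $U=(D_m,D_s)$ converges in law to $U_\infty=(Q_\infty,L_\infty)$. Then
$$Ee^{x|U_\infty|^2}=(1-2x)^{-1}\qquad(x<1/2).\tag{11}$$
It suffices to show that $U_\infty$ has law $\Phi_2$.

We have $D_m^2\le V_m$, and the even moments of $D_s$ are at most the Gaussian ones. Thus $Ee^{xD}\le e^{xV_m}(1-2x)^{-1/2}$ for $0<x<1/2$. If $V_m$ were bounded along a subsequence, Fatou's lemma would contradict (11) as $x\uparrow1/2$. Hence $\mu\to0$.

Let $H$ consist of the $\lfloor\mu^{-1/4}\rfloor$ indices with the largest $r_i^2+a_i^2$. Define $\sigma,b^\sigma,a',B$ as in A.2, with $H$ in place of the first $h_0$ indices. The part of $Q$ inside $H$ is at most $|H|^2\mu\to0$ in modulus. Given $\sigma$, the squared coefficients involving any one remaining sign sum to at most $|H|^2\mu^2+3/|H|\to0$.

For multilinear polynomials of bounded degree and variance, this property allows signs to be replaced by standard Gaussians with an $o(1)$ change in the characteristic function (Mossel, O'Donnell and Oleszkiewicz, 2010). The conditional variances here are bounded in probability. Thus, for an independent standard Gaussian vector $g$,
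$$U'=\Big(\langle b^\sigma,g\rangle+\tfrac12g^\top Bg,\ \sum_{i\in H}a_i\sigma_i+\langle a',g\rangle\Big)\to U_\infty$$
in law. Moments converge by hypercontractivity.

Let $Z$ be the coordinate of $g$ along an eigenvector of $B$ whose eigenvalue has largest modulus. Since $\operatorname{tr}B=0$, we have $E(U_1'\mid Z)=\pm\|B\|(Z^2-1)/2$. By Jensen's inequality, for every $k$,
$$\limsup\|B\|\,\|Z^2-1\|_{L^{2k}}\le2\|Q_\infty\|_{L^{2k}}\le C\sqrt k.$$
As $\|Z^2-1\|_{L^{2k}}\ge ck$, it follows that $\|B\|\to0$.

Diagonalizing $B$ now shows that, given $\sigma$, the characteristic function of $U'$ differs by $o_P(1)$ from that of the normal law with the same conditional mean and covariance. These conditional moments are bounded in $L^2$. Passing to a further subsequence, $U_\infty$ is a mixture of normal laws whose means have first coordinate zero and whose random covariance $\Sigma$ satisfies $E\Sigma_{11}=1$.

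Finiteness in (11) forces $\Sigma\preceq I_2$ almost surely. Hence $\Sigma_{11}=1$ and $\Sigma_{12}=0$, so $Q_\infty$ is standard normal and independent of $L_\infty$. By (11), $L_\infty^2\sim\chi_1^2$. As $L_\infty$ is symmetric, it is standard normal. ∎

## Appendix C. Proof of Theorem 4

Constants here may depend on $K$ and $b$, and we may assume that $N$ is large. The counts $T_3,T_4,S_1,S_2$ are $O(N)$, and $V_m\asymp V_s\asymp N$. Theorem 2 gives $\Delta\asymp N^{-1/2}$.

Also $\delta\asymp N^{-1/2}$ and $\|W\|+\|a\|_\infty=O(N^{-1/2})$, so $\Theta=O(1/N)$. By the first inequality in (10), $\Psi_p$ and $\Phi_2$ differ by $O(1/N)$ on centred discs. It remains to compare $\mathcal L(U)$ with $\Psi_p$.

At least $cN$ indices have $r_j^2\ge c/N$, and at least $cN$ have $a_j^2\ge c/N$. Select alternately from these two classes, each time discarding the neighbours of the selected index. This gives a set $I$ containing at least $c'N$ indices from each class, with $w_{jk}=0$ for $j,k\in I$. Given the signs outside $I$,
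$$U=\text{constant}+\sum_{j\in I}\epsilon_jz_j,\qquad z_j=\big((W\epsilon)_j,a_j\big),\qquad|z_j|\le CN^{-1/2}.$$
The matrix $\sum_Iz_jz_j^\top$ has mean $\operatorname{diag}(\sum_Ir_j^2,\sum_Ia_j^2)$, and each sign changes it by $O(1/N)$. By the bounded differences inequality, it dominates $cI_2$ except with probability at most $Ce^{-cN}$.

On that event, put $f(\xi)=\{\sum_I\sin^2(\xi\cdot z_j)\}^{1/2}$. The conditional characteristic function has modulus at most $e^{-f^2/2}$. The function $f$ is even and subadditive, and $f(\xi)\ge c|\xi|$ for $|\xi|\le c_2\sqrt N$, where $c_2$ is small. With Lemma 3, this gives
$$\int_{|\xi|\le c_2\sqrt N}\big|\phi(\xi)-e^{-|\xi|^2/2}p(\xi)\big|\,d\xi\le CN^{-3/2}.$$
If $\xi_0$ minimizes $f$ on a square of diameter $c_2\sqrt N/2$, then $2f(\xi)\ge f(\xi-\xi_0)\ge c|\xi-\xi_0|$ throughout the square. Hence $\int|\phi|\le C$ over every such square.

Sandwich the indicator of the centred disc of radius $r\le2\sqrt{\log N}$ between those of radii $(r\pm\rho)_+$, each convolved with a fixed smooth probability kernel scaled to have support in $|x|\le\rho\le1$. This costs $O(\rho)$ under $\Psi_p$. The Fourier transform of a disc of radius $r'$ is at most $C\min(r'^2,r'^{1/2}|\xi|^{-3/2})$ in modulus. Summing over the squares, the total error is at most
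$$C\rho+\frac{C\log N}{N^{3/2}}+\frac{C(\log N)^{1/4}}N\int_{\mathbb R^2}\frac{d\xi}{|\xi|^{3/2}(1+\rho|\xi|)^2}\le C\rho+\frac{C(\log N)^{1/4}}{N\sqrt\rho}.$$
Take $\rho=N^{-2/3}(\log N)^{1/6}$. Larger radii follow by monotonicity, since $\Pr(\chi_2^2>4\log N)=N^{-2}$. ∎
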